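\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\Z}{\mathcal Z}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}\newcommand{\cE}{\mathcal E}\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
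\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Nonsmooth Nonconvex-Quasiconcave Minimax Optimization:\\ Pure Equilibria and Dimension-Free Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\min_{x\in\X}\max_{y\in\Y}f(x,y)$ for a Lipschitz objective that has no convexity or weak convexity in $x$ and is only quasiconcave in $y$. Our target is a pure Goldstein equilibrium: $x$ is $(\delta,\eps)$-Goldstein stationary against the single point $y$, and $y$ is a globally $\delta\eps$-optimal reply to $x$. This is strictly stronger than the Goldstein saddle stationarity of Shi and Luo. Our main result is a randomized method that finds such a pair with $\widetilde\cO(\delta^{-3}\eps^{-11})$ oracle calls, independently of both dimensions. The oracle returns values, gradients, and a normal to the superlevel set in $y$. For concave and pseudoconcave objectives, a (super)gradient is such a normal. When $f$ is concave in $y$, a second method attains the same bound with stochastic gradients, or with $\cO(d_x+d_y)$ times as many stochastic function values. Exponential lower bounds show that neither the normals in the first result nor concavity in the second can be dropped.
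\end{abstract}

\section{Introduction}

This paper concerns the constrained minimax problem
\begin{equation}\label{prob}
\min_{x\in\X}\max_{y\in\Y}f(x,y),
\end{equation}
where $\X\subseteq\R^{d_x}$ is closed and convex, $\Y\subseteq\R^{d_y}$ is compact and convex, and $f$ is Lipschitz continuous. We assume nothing else about the dependence on $x$, and require only that the superlevel sets of $f(x,\cdot)$ be convex. The model includes distributionally robust training of ReLU networks with bounded weights. It also includes robust versions of ratio objectives, such as surrogates of precision or the F-measure, which are quasiconcave but usually not concave in the sample weights.

For smooth nonconvex-concave problems, a first-order Nash equilibrium can be found with a number of gradients that does not depend on the dimension \cite{nouiehed,ostrovskii,zhangxiao}. Dimension-free guarantees also hold for nonsmooth objectives that are weakly convex in $x$ \cite{linjin}. Without structure in $y$, even the smooth problem is PPAD-hard \cite{bc} and needs exponentially many queries \cite{bcch}. Positive results under Kurdyka--\L{}ojasiewicz conditions \cite{lizhu,khan} rely on smooth or composite objectives.

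Shi and Luo \cite{shi} recently treated general Lipschitz nonconvex-concave problems. They defined Goldstein saddle stationary points (GSSPs) and found them with $\cO((d_x+d_y)^3\delta^{-4}\eps^{-6})$ function values. They left open first-order methods and tractable nonconcave classes. Their method averages $f$ over a ball and subtracts a quadratic in $y$. The averaging makes the smoothness constant depend on the dimension, and each of the two operations can destroy quasiconcavity. Their criterion also raises a question of interpretation. A GSSP may combine gradients taken against different opponents, so the minimizing player may still have a steep descent direction against the reported $y$. We therefore ask: \emph{can a genuine equilibrium of a Lipschitz minimax problem be found at a dimension-free cost, and is concavity needed for this?}

We show that it can, and that quasiconcavity is enough. The difficulty is the following. Away from equilibrium, each good reply $y$ has its own descent direction $u(y)$. To decrease the primal function, one would like a $y$ that is a best reply to $x+u(y)$, which is a fixed-point problem. We avoid this problem by decreasing upper bounds on
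\begin{equation}\label{eq:W}
W(c)=\max_{y\in\Y}\min_{x\in\X}\big\{f(x,y)+\lambda\|x-c\|^2\big\}.
\end{equation}
We cannot evaluate $W$, because the inner problem is nonconvex. However, an upper bound on $W(c)$ is certified by finitely many halfspaces that cover $\Y$, each labeled with a point $x$ that performs well on it. The key step selects a single $y$ such that the halfspaces containing $y$ already cover almost all of $\Y$. Their labels then give a better center $c$, a new halfspace, or a proof of stationarity against this $y$. For stochastic concave problems, a cloud of particles takes the place of the cover. Table~\ref{tab} lists the resulting bounds. Their exponent in $\eps$ is larger than that of \cite{shi}, and we do not claim that it is optimal.

\begin{table}[t]
\centering\small
\caption{Oracle complexity for nonconvex-concave (NC-C) and nonconvex-quasiconcave (NC-QC) problems. Here $d=d_x+d_y$, $L$ is the Lipschitz parameter, $D_y$ is the diameter of $\Y$, $\Delta$ is the initial primal gap, $\sigma^2$ is the gradient variance, and $Q=L^{10}D_y^2(\Delta+\delta\eps)/(\delta^3\eps^{11})$. The column WC shows whether $\ell$-weak convexity in $x$ is assumed. PGE stands for pure Goldstein equilibrium.}\label{tab}
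\medskip
\begin{tabular}{llllll}
\toprule
Setting&Oracle&Reference&Complexity&Criterion&WC\\
\midrule
NC-C&stochastic 1st&\cite{linjin}&$\cO\big(\ell^3(L^2+\sigma^2)^2D_y^2\Delta/\eps^8\big)$&Moreau envelope&yes\\[2pt]
NC-C&stochastic 0th&\cite{shi}&$\cO\big(d^3L^5D_y^3(\Delta+\delta L)/(\delta^4\eps^6)\big)$&GSSP&no\\[2pt]
NC-C&stochastic 0th&Theorem~\ref{thm:stoch}&$\cO(dQ)$&PGE, GSSP&no\\[2pt]
NC-C&stochastic 1st&Theorem~\ref{thm:stoch}&$\cO(Q)$&PGE, GSSP&no\\[2pt]
NC-QC&exact 1st, normals&Theorem~\ref{thm:main}&$\widetilde\cO(Q)$&PGE, GSSP&no\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Paper Organization} Section~\ref{sec:pre} gives the assumptions and earlier criteria. Section~\ref{sec:eq} defines pure Goldstein equilibria, and Section~\ref{sec:probe} develops a subroutine that certifies stationarity against a fixed opponent. Sections~\ref{sec:qc} and~\ref{sec:stoch} treat the quasiconcave case and the stochastic concave case. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

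\section{Preliminaries}\label{sec:pre}

We write $\B(z,r)$ for a closed Euclidean ball, $\Pi_\Z$ for the projection onto a closed convex set $\Z$, and $\Z_\delta=\Z+\B(0,\delta)$. Throughout, $0<\delta\le D_y$ and $0<\eps\le L$.

\subsection{Assumptions}

As in \cite{shi}, the assumptions concern $\delta$-neighborhoods of the feasible sets.

\begin{assumption}\label{as:lip}
The set $\X$ is closed and convex, and $\Y$ is compact and convex with diameter $D_y$. The function $f$ is $L$-Lipschitz on $\X_\delta\times\Y_\delta$. We are given $(x_0,y_0)\in\X\times\Y$, and the primal function $\Phi(x)=\max_{y\in\Y}f(x,y)$ satisfies $\Phi(x_0)-\inf_\X\Phi\le\Delta$.
\end{assumption}

We fix a Lipschitz extension of $f$ to the whole space, so that subdifferentials are defined everywhere. The main theorem uses the following model.

\begin{assumption}\label{as:qc}
For each $x\in\X$, the function $f(x,\cdot)$ is quasiconcave on $\Y_\delta$. An oracle call at $(x,y)\in\X_\delta\times\Y_\delta$ returns $f(x,y)$ and each partial gradient that exists. For $(x,y)\in\X\times\Y$, it also returns a \emph{normal} $n=n(x,y)$ with $\|n\|\in\{0,1\}$ such that
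\begin{equation}\label{eq:normal}
f(x,y')>f(x,y)\ \Longrightarrow\ \ip{n}{y'-y}>0\qquad\text{for all }y'\in\Y_\delta .
\end{equation}
\end{assumption}

\begin{remark}
Up to sign and scaling, $n$ is a Greenberg--Pierskalla subgradient \cite{gp}, the standard oracle of quasiconvex optimization \cite{nesterov,kiwiel}. It exists for every continuous quasiconcave function, by separating $y$ from its strict superlevel set. If $f(x,\cdot)$ is concave, or differentiable and pseudoconcave, then $n$ is a normalized (super)gradient, and Assumption~\ref{as:qc} is ordinary first-order access. If $f=\phi(x,p(x,y))$ with $p$ concave in $y$ and $\phi(x,\cdot)$ nondecreasing, one normalizes a supergradient of $p$. If $f=p/q$ with $p\ge0$ concave and $q>0$ convex in $y$, one normalizes a supergradient of $p(x,\cdot)-f(x,y)q(x,\cdot)$.
\end{remark}

The second theorem uses the stochastic model of \cite{shi}.

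\begin{assumption}\label{as:stoch}
We have $f(x,y)=\E[F(x,y;\xi)]$, where $F(\cdot,\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\X_\delta\times\Y_\delta$ and $\E[L(\xi)^2]\le L^2$. For each $x\in\X$, the function $f(x,\cdot)$ is concave on $\Y_\delta$. A first-order call returns a partial gradient of $F(\cdot,\cdot;\xi)$ for a fresh sample $\xi$. A zeroth-order call returns its values at two points.
\end{assumption}

\subsection{Goldstein Stationary Points}

For a Lipschitz function $h$, let $\partial h$ be the Clarke subdifferential \cite{clarke}. The Goldstein subdifferential \cite{goldstein} is the compact convex set $\partial_\delta h(z)=\conv\bigcup_{z'\in\B(z,\delta)}\partial h(z')$. Constraints are handled as in \cite{liu}, through the gradient mapping
\[
G_\Z(z,g,\eta)=\frac{z-\Pi_\Z(z-\eta g)}{\eta},
\]
which is $1$-Lipschitz in $g$.

\begin{definition}[Shi and Luo \cite{shi}]
A pair $(x,y)\in\X\times\Y$ is an $(\eta_x,\eta_y,\delta,\eps)$-GSSP if there are $(g_x,g_y)$ and $(g'_x,g'_y)$ in $\partial_\delta f(x,y)$ with $\|G_\X(x,g_x,\eta_x)\|\le\eps$ and $\|G_\Y(y,-g'_y,\eta_y)\|\le\eps$.
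\end{definition}

We write $\partial^x_\delta f(x,y)$ for the Goldstein subdifferential of the slice $f(\cdot,y)$ at $x$, and define $\partial^y_\delta f(x,y)$ likewise. By \cite[Proposition 2.3.16]{clarke}, the Clarke subdifferential of a slice lies in the corresponding coordinate projection of $\partial f$. Hence $\partial^x_\delta f$ and $\partial^y_\delta f$ lie in the coordinate projections of $\partial_\delta f$.

\section{Pure Equilibria for Nonsmooth Minimax Optimization}\label{sec:eq}

In a Nash equilibrium, each player is judged with the opponent held fixed. We apply this principle with a local test for the minimizing player and a global test for the maximizing player.

\begin{definition}\label{def:pge}
A pair $(x,y)\in\X\times\Y$ is a $(\delta,\eps)$-\emph{pure Goldstein equilibrium} (PGE) if
\begin{enumerate}
\item[(i)] some $g\in\partial_\delta^xf(x,y)$ satisfies $\ip{g}{x-z}\le\delta\eps$ for all $z\in\X\cap\B(x,\delta)$, and
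\item[(ii)] $f(x,y)\ge\Phi(x)-\delta\eps$.
\end{enumerate}
\end{definition}

For $\X=\R^{d_x}$, condition (i) says $\|g\|\le\eps$, which is the usual $(\delta,\eps)$-Goldstein stationarity \cite{zhanglin} of $f(\cdot,y)$. The next lemma relates it to gradient mappings.

\begin{lemma}\label{lem:proj}
Let $\Z$ be closed and convex, $c\in\Z$ and $\rho>0$. Suppose that $\ip{g}{c-z}\le\rho\eps$ for all $z\in\Z\cap\B(c,\rho)$. Then:
\begin{enumerate}
\item[(a)] $\ip{g}{c-z}\le\eps\max\{\rho,\|z-c\|\}$ for all $z\in\Z$;
\item[(b)] for $\eta\ge\rho/\eps$, the point $c^+=\Pi_\Z(c-\eta g)$ satisfies $\|c^+-c\|\le\eta\eps$, and $\|G_\Z(c^+,g,\eta')\|\le\eps$ for every $\eta'>0$.
\end{enumerate}
\end{lemma}

By part (a), Definition~\ref{def:pge} becomes stronger as $\delta$ decreases. Any other tolerance in (ii) can thus be obtained by reducing $\delta$. The next two results show that a PGE is a GSSP, and that the converse can fail badly.

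\begin{proposition}\label{prop:implies}
Under Assumption~\ref{as:lip}, every $(\delta,\eps)$-PGE is an $(\eta_x,\eta_y,\delta,\eps)$-GSSP for all $\eta_x,\eta_y\ge\delta/\eps$.
\end{proposition}

Corollary~\ref{cor:gssp} below removes the restriction on the stepsizes.

\begin{proposition}\label{prop:example}
Let $\X=[0,1]$, $\Y=[-1,1]$, $\delta\le1$ and $\eps<1/4$. There is a $3$-Lipschitz function $f$, concave in $y$, with $f(x,0)=\Phi(x)=x$ and $0\in\partial_\delta f(x,0)$ for all $x$. Thus every pair $(x,0)$ is a GSSP with zero error. Every $(\delta,\eps)$-PGE of $f$ has $x\le\delta\eps$ and $|y|\le\delta\eps$.
\end{proposition}

\section{Randomized Probing against a Fixed Opponent}\label{sec:probe}

From now on we set
\[
\kappa=L/\eps\qquad\text{and}\qquad\rho=\delta/4 .
\]
Let $h$ be a slice $f(\cdot,y)$ or $\pm f(x,\cdot)$, and let $\Z$ be the corresponding feasible set. For $c\in\Z$, define
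\[
\gap(g)=\max_{z\in\Z\cap\B(c,\rho)}\ip{g}{c-z},\qquad
\Gamma(g)=\gap(g)+\rho\dist\big(g,\partial_\delta h(c)\big).
\]
The function $\gap$ is nonnegative and $\rho$-Lipschitz. By Lemma~\ref{lem:proj}(a), the inequality $\Gamma(g)\le\rho\eps$ for $h=f(\cdot,y)$ therefore implies condition (i) at $(c,y)$.

For $0<\nu\le\rho$, let $h_\nu(w)=\E[h(w+\nu e)]$ with $e$ uniform in the unit ball. On $\Z$, this function is continuously differentiable, $|h_\nu-h|\le L\nu$, and $\nabla h_\nu(w)=\E[\nabla h(w+\nu e)]$. We never use the Lipschitz constant of $\nabla h_\nu$. A \emph{$\nu$-estimate} of $h$ at $w$ is a freshly drawn random vector with mean $\nabla h_\nu(w)$ and second moment at most $4L^2$.

One exact or stochastic partial gradient at $w+\nu e$ is a $\nu$-estimate. It exists almost surely by Rademacher's theorem. With function values only, let $H$ be the corresponding slice of $F$, let $d'$ be its dimension, and take $e$ uniform on the unit sphere. The vector
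\[
\frac{d'}{2\nu}\big(H(w+\nu e;\xi)-H(w-\nu e;\xi)\big)e
\]
has mean $\nabla h_\nu(w)$ and variance at most $16\sqrt{2\pi}\,d'L^2$ \cite[Lemma D.1]{linzheng}. The average of $14d'$ independent copies is thus a $\nu$-estimate.

Algorithm~\ref{alg:probe} learns a target $z_k$ by online gradient descent, and tests it by a short move from a base point $u_k$. The caller supplies the rule for choosing $u_k$. This rule may depend on the past, including $z_k$.

\begin{algorithm}[t]
\caption{Probe$(h,\Z,c,\alpha)$, for $\alpha\in(0,1]$ and a given base rule}\label{alg:probe}
\begin{algorithmic}[1]
\STATE $N=\lceil(1200\kappa)^2\rceil$,\quad $\nu=\alpha\rho/(400\kappa)$,\quad $\eta=\rho/(2L\sqrt N)$,\quad $z_1=c$
\FOR{$k=1,\dots,N$}
\STATE choose $u_k\in\Z\cap\B(c,2\rho)$ by the base rule, and set $u_k^+=(1-\alpha)u_k+\alpha z_k$
\STATE draw $w_k$ uniformly from the segment $[u_k,u_k^+]$, and draw a $\nu$-estimate $g_k$ of $h$ at $w_k$
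\STATE $z_{k+1}=\Pi_{\Z\cap\B(c,\rho)}(z_k-\eta g_k)$
\ENDFOR
\STATE \textbf{return} $\bar g=\frac1N\sum_kg_k$ and the list $\cU=(u_1^+,\dots,u_N^+)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
For any input and base rule, there is a random variable $\cE\ge0$ with $\E[\cE]\le\rho\eps/100$ such that, almost surely,
\[
\Gamma(\bar g)\le\frac1N\sum_{k=1}^N\left(\frac{h(u_k)-h(u_k^+)}{\alpha}+L\|u_k-c\|\right)+\cE .
\]
With exact gradients, $\bar g\in\partial_\delta h(c)$ almost surely, so $\Gamma(\bar g)=\gap(\bar g)$ is observable.
\end{lemma}

\section{Finding Equilibria of Nonconvex-Quasiconcave Problems}\label{sec:qc}

This section presents the main algorithm and then bounds its oracle complexity.

\subsection{Cover Descent}

We use the parameters
\begin{equation}\label{eq:par}
r=\frac{\rho}{16\kappa},\quad \lambda=\frac Lr,\quad \alpha=\frac1{256\kappa^2},\quad b=\alpha\rho,\quad
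\gamma=\frac{\lambda b^2}2=\frac{\alpha\rho\eps}{32},\quad \theta=\frac\gamma L .
\end{equation}
They satisfy $Lr=\rho\eps/16$, $b\le r$ and $\gamma\le Lr$. Write
\[
q_c(x,y)=f(x,y)+\lambda\|x-c\|^2 .
\]
A \emph{cut} $i$ consists of a pair $(x_i,y_i)\in\X\times\Y$, its normal $n_i=n(x_i,y_i)$, and a depth $t_i\ge0$. It defines the affine function
\[
a_i(y)=\ip{n_i}{y-y_i}-t_i ,
\]
and it \emph{covers} $y$ if $a_i(y)\le0$. We write $\cut(x,y)$ for the cut at $(x,y)$ with depth $\theta$. For a set $\cT$ of cuts, let
\[
\Y(\cT)=\{y\in\Y: a_i(y)\ge0\text{ for all }i\in\cT\}.
\]

Algorithm~\ref{alg:cover} maintains a center $c$, a level $s$, a set $\cS$ of old cuts and a set $\cT$ of new cuts. The old cuts certify $W(c)\le s$. The new cuts form a partial certificate for the level $s-\gamma$.

\begin{definition}\label{def:valid}
A state $(c,s,\cS,\cT)$ with $c\in\X$ is \emph{valid} if
\begin{enumerate}
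\item[(V1)] $q_c(x_i,y_i)+Lt_i$ is at most $s$ for $i\in\cS$, and at most $s-\gamma$ for $i\in\cT$;
\item[(V2)] $\lambda\|x_i-c\|^2+Lt_i\le L\delta$ for $i\in\cS\cup\cT$;
\item[(V3)] every $y\in\Y$ is covered by a cut in $\cS$.
\end{enumerate}
\end{definition}

Each iteration chooses a candidate $y$ and collects the set $\cA$ of cuts that cover it. If $c$ is far from the convex hull of their points $x_i$, then moving $c$ to that hull lowers all their penalties together. Otherwise, the points $x_i$ nearly surround $c$. The probe can then test any direction from a base point at which the move adds almost no penalty.

\begin{algorithm}[t]
\caption{Cover Descent}\label{alg:cover}
\begin{algorithmic}[1]
\STATE $c=x_0$,\quad $\cS=\cT=\emptyset$
\STATE \textbf{while} $\Y(\cS)\ne\emptyset$ \textbf{do} add $\cut(x_0,\Pi_{\Y(\cS)}(y_0))$ to $\cS$ \label{l:init}
\STATE $s=\gamma+\max_{i\in\cS}f(x_0,y_i)$
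\LOOP
\STATE \textbf{if} $\Y(\cT)=\emptyset$ \textbf{then} set $(s,\cS,\cT)\leftarrow(s-\gamma,\cT,\emptyset)$ and start the next iteration \label{l:empty}
\STATE $m(\cdot)=\min_{i\in\cS}a_i(\cdot)$,\quad $v=\theta-\max_{\Y(\cT)}m$,\quad $\mu=2^{\lfloor\log_2(v/\theta)\rfloor}\theta/D_y^2$ \label{l:mu}
\STATE $y=\argmax_{y'\in\Y(\cT)}\big\{m(y')-\frac\mu2\|y'-y_0\|^2\big\}$ \label{l:y}
\STATE $\cA=\{i\in\cS\cup\cT:a_i(y)\le0\}$,\quad $\bar c=\Pi_{\conv\{x_i:\,i\in\cA\}}(c)$ \label{l:A}
\IF{$\|\bar c-c\|>b$}
\STATE increase $t_i$ by $\theta$ for each $i\in\cA$, and set $(c,s,\cS,\cT)\leftarrow(\bar c,s-\gamma,\cA,\emptyset)$ \label{l:move}
\ELSE
\STATE $\cU=(c)$
\WHILE{$q_c(u,y)>s-2\gamma$ for all $u\in\cU$}
\STATE $(\bar g,\cU)=\text{Probe}(f(\cdot,y),\X,c,\alpha)$, where $u_k$ minimizes $\ip{u-c}{z_k-c}$ over $u\in\{x_i:i\in\cA\}$ \label{l:probe}
\STATE \textbf{if} $\gap(\bar g)\le\rho\eps$ \textbf{then return} $(c,y)$ and $\bar g$ \label{l:ret}
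\ENDWHILE
\STATE choose $u\in\cU$ with $q_c(u,y)\le s-2\gamma$, and add $\cut(u,y)$ to $\cT$ \label{l:add}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line~\ref{l:y} regularizes the concave function $m$, which is built from signed distances to halfspaces. The objective $f(x,\cdot)$ is never regularized or averaged, and this is why quasiconcavity suffices. Between oracle calls, the algorithm solves convex optimization and feasibility problems on stored data. We treat these solves as exact and count only oracle calls.
\end{remark}

\subsection{The Complexity Analysis for Cover Descent}

All statements in this subsection are under Assumptions~\ref{as:lip} and~\ref{as:qc}. We begin with what a valid state certifies.

\begin{lemma}\label{lem:valid}
In a valid state, if $i\in\cS\cup\cT$ covers $y\in\Y$, then $q_c(x_i,y)\le s$. Moreover, $\Phi(c)\le s+Lr/4$.
\end{lemma}

The next lemma is the central step. The cuts that cover the one point $y$ also cover all of $\Y$, once they are deepened by $\theta$.

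\begin{lemma}\label{lem:cover}
In a valid state with $\Y(\cT)\neq\emptyset$, the set $\cA$ of Line~\ref{l:A} satisfies $\min_{i\in\cA}a_i(y')\le\theta$ for every $y'\in\Y$.
\end{lemma}

When the center does not move, probing yields an equilibrium or a new cut.

\begin{lemma}\label{lem:test}
Suppose that the state is valid and $\|\bar c-c\|\le b$. Then the base rule in Line~\ref{l:probe} is admissible, and the while loop makes $\cO(\kappa^2)$ oracle calls in expectation. A pair returned in Line~\ref{l:ret} is almost surely a $(\delta,\eps)$-PGE with $\Gamma(\bar g)\le\rho\eps$. A point chosen in Line~\ref{l:add} satisfies $u\in\X$ and $\|u-c\|\le3r$.
\end{lemma}

A \emph{phase} is a maximal sequence of iterations that start with the same level $s$.

\begin{lemma}\label{lem:phase}
Line~\ref{l:init} creates at most $1+D_y^2/\theta^2$ cuts. The state is valid at the start of every iteration. In each phase, Line~\ref{l:y} is executed at most
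\[
\left(1+\frac{3D_y^2}{\theta^2}\right)\left(1+\log_2\Big(1+\frac{2D_y}\theta\Big)\right)
\]
times.
\end{lemma}

Each completed phase lowers $s$ by $\gamma$, and Lemma~\ref{lem:valid} bounds $s$ from below. This gives our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:qc}, Cover Descent terminates almost surely and returns a $(\delta,\eps)$-PGE. The expected number of oracle calls is
\[
\cO\left(\frac{L^{10}D_y^2(\Delta+\delta\eps)}{\delta^3\eps^{11}}\log\frac{2LD_y}{\delta\eps}\right),
\]
with an absolute constant. In particular, the bound does not depend on $d_x$ or $d_y$.
\end{theorem}

The algorithm does not need to know $\Delta$, and the theorem requires no lower bound on the slope of $f(x,\cdot)$ away from its maximizers.

\section{Finding Equilibria of Stochastic Nonconvex-Concave Problems}\label{sec:stoch}

A noisy gradient does not give a reliable cut. When $f$ is concave in $y$, we can instead average over the candidate points $x$, and this tolerates noise.

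\subsection{Particle Descent Ascent}

Algorithm~\ref{alg:particle} keeps $K$ particles in $\X$. In each round, the maximizing player runs online gradient ascent, and each of its iterates is answered by one new particle. That particle is a random old particle moved a fraction $\alpha$ of the way toward a target supplied by the probe. These moves spread the cloud, while the factor $1-\alpha$ contracts it. The balance keeps the root mean square distance to the mean below $\sqrt\alpha\rho=r$. The cloud can therefore be replaced by its mean in the output.

\begin{algorithm}[t]
\caption{Particle Descent Ascent}\label{alg:particle}
\begin{algorithmic}[1]
\STATE $\alpha=1/(256\kappa^2)$,\quad $\nu=\alpha\rho/(400\kappa)$,\quad $K=\lceil(800\kappa D_y/(\alpha\rho))^2\rceil$,\quad $T=\lceil24(\Delta+\rho\eps)/(\alpha\rho\eps)\rceil$
\STATE $x_{1,1}=\dots=x_{1,K}=x_0$
\FOR{$t=1,\dots,T$}
\STATE $c_t=\frac1K\sum_jx_{t,j}$,\quad $y_{t,1}=y_0$
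\FOR{$j=1,\dots,K$}
\STATE $(\bar g_{t,j},\cU)=\text{Probe}(f(\cdot,y_{t,j}),\X,c_t,\alpha)$, with base points drawn independently and uniformly from $(x_{t,1},\dots,x_{t,K})$
\STATE draw $x_{t+1,j}$ uniformly from $\cU$, and draw a $\nu$-estimate $\hat p_j$ of $f(x_{t+1,j},\cdot)$ at $y_{t,j}$
\STATE $y_{t,j+1}=\Pi_\Y\big(y_{t,j}+D_y\hat p_j/(2L\sqrt K)\big)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $(c_t,y_{t,j})$ and $\bar g_{t,j}$ for a uniformly random $(t,j)\in[T]\times[K]$
\end{algorithmic}
\end{algorithm}

\subsection{The Complexity Analysis for Particle Descent Ascent}

Define the averaged objective, its maximum, and the variance of the cloud by
\[
\bar f_t(y)=\frac1K\sum_{j=1}^Kf(x_{t,j},y),\qquad P_t=\max_{y\in\Y}\bar f_t(y),\qquad V_t=\frac1K\sum_{j=1}^K\|x_{t,j}-c_t\|^2 .
\]
Let $\Gamma_{t,j}$ be the value $\Gamma(\bar g_{t,j})$ for the corresponding probe. The quantity $P_t$ serves as the Lyapunov function.

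\begin{lemma}\label{lem:particle}
Under Assumptions~\ref{as:lip} and~\ref{as:stoch}, the base rule of Algorithm~\ref{alg:particle} is admissible, and $L\,\E[\sqrt{V_t}]\le\rho\eps/16$ for $t\le T+1$. For $t\le T$,
\[
\E[P_{t+1}]\le\E[P_t]-\frac1K\sum_{j=1}^K\E\big[P_t-\bar f_t(y_{t,j})+\alpha\Gamma_{t,j}\big]+\frac{\alpha\rho\eps}{12}.
\]
\end{lemma}

\begin{theorem}\label{thm:stoch}
Under Assumptions~\ref{as:lip} and~\ref{as:stoch}, with probability at least $4/5$, Particle Descent Ascent returns a $(\delta,\eps)$-PGE and a vector $\bar g$ with $\Gamma(\bar g)\le\rho\eps$. It uses
\[
\cO\left(\frac{L^{10}D_y^2(\Delta+\delta\eps)}{\delta^3\eps^{11}}\right)
\]
stochastic first-order calls, or $\cO(d_x+d_y)$ times as many stochastic zeroth-order calls.
\end{theorem}

One further probe converts the output of either algorithm into a GSSP for all stepsizes at once.

\begin{corollary}\label{cor:gssp}
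In the setting of either theorem, and with the same oracle complexity up to a constant factor, one can find a pair that is, with probability at least $3/4$, an $(\eta_x,\eta_y,\delta,\eps)$-GSSP for all $\eta_x,\eta_y>0$.
\end{corollary}

A standard hidden-cap argument shows that the two theorems need their different assumptions.

\begin{proposition}\label{prop:lower}
Let $\X$ be a single point, let $\Y$ be the unit ball of $\R^{d_y}$, and let $L=3$, $\delta\le1$ and $\delta\eps\le1/4$. In each of the following models, finding a $(\delta,\eps)$-PGE with probability $1/2$ requires $\exp(\Omega(d_y))$ calls in the worst case:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:qc} with the normals withheld;
\item[(b)] Assumption~\ref{as:stoch} with concavity weakened to the requirement that every Clarke subgradient in $y$ satisfy \eqref{eq:normal}.
\end{enumerate}
\end{proposition}

\section{Comparison with Related Work}\label{sec:rel}

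The closest work is that of Shi and Luo \cite{shi}. The main differences are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} replaces concavity by quasiconcavity, the condition on $y$ in Sion's minimax theorem \cite{sion}. We know of no earlier polynomial bound for Lipschitz nonconvex-quasiconcave problems, even one that depends on the dimension. The theorem uses an exact oracle, whereas \cite{shi} allows noise.
\item Our certificate for $x$ uses a single opponent, and our $y$ is globally near-optimal. Proposition~\ref{prop:example} shows that a GSSP can be far from every such pair.
\item In their zeroth-order model, we reduce the dependence on $(d_x+d_y,D_y,1/\delta)$ from the powers $(3,3,4)$ to $(1,2,3)$. The power of $1/\eps$ rises from $6$ to $11$.
\item They also find Goldstein stationary points of $\Phi$. A PGE need not be one. For example, if $f=x/2-|x-y|$ on $[0,1]^2$, then every diagonal pair is a PGE, although $\Phi(x)=x/2$.
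\end{enumerate}

Definition~\ref{def:pge} is a nonsmooth counterpart of first-order Nash equilibrium \cite{nouiehed,ostrovskii}. A recent preprint \cite{geq} studies Goldstein equilibria of two-player Lipschitz games and their certification. We have not compared the definitions in detail, and we claim no priority for the idea of a player-wise Goldstein condition.

Several ingredients come from earlier work. The probe adapts the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{cutkosky}. It also uses the segment sampling of \cite{zhanglin} and small random perturbations as in \cite{davis,ks}. Cuts from normalized gradients are classical in quasiconvex optimization \cite{nesterov,kiwiel}, and Line~\ref{l:y} is in the spirit of stabilized bundle methods \cite{lnn}. The function \eqref{eq:W} appears in the analysis of smooth problems \cite{zhangxiao}, where its inner problem is strongly convex. What we add is a way to decrease a bound on \eqref{eq:W} without solving the inner problem or exchanging the minimum and maximum. This rests on Lemmas~\ref{lem:cover} and~\ref{lem:test}.

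Some features of our bounds are unavoidable. Randomization is necessary even when there is no variable $y$ \cite{jordan,kdet}. Condition (ii) alone needs $\Omega(L^2D_y^2/(\delta\eps)^2)$ calls in high dimension \cite{ny,ws}, so the quadratic dependence on $D_y$ is optimal up to the logarithm. For minimization, the rate is $\delta^{-1}\eps^{-3}$ \cite{cutkosky}, and it is tight for zero-respecting methods with exact gradients \cite{klow}. A polynomial gap in $\delta$ and $\eps$ remains between these lower bounds and our results.

\section{Conclusion and Future Directions}\label{sec:end}

Lipschitz continuity and convex superlevel sets in $y$ are enough to compute a pure Goldstein equilibrium with polynomially many oracle calls, independently of the dimension. Under concavity, the same holds with stochastic gradients.

The optimal powers of $\delta$ and $\eps$ remain open. We also do not know whether GSSPs of quasiconcave problems can be found efficiently without normals. Proposition~\ref{prop:lower} does not decide this, because a flat region in $y$ is stationary even when it is far from optimal.

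\begin{thebibliography}{99}\small
\bibitem{bc} M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{cutkosky} A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{davis} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. \emph{NeurIPS}, 2022.
\bibitem{goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.
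\bibitem{geq} \emph{Goldstein Equilibrium for Two-Player Lipschitz Games: Theory and Certification}. Preprint, arXiv:2612.42792.
\bibitem{gp} H. J. Greenberg and W. P. Pierskalla. Quasi-conjugate functions and surrogate duality. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 15, 1973.
\bibitem{jordan} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.
\bibitem{khan} M. Khan and Y. Xu. A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka--\L{}ojasiewicz property. arXiv:2602.20357, 2026.
\bibitem{kiwiel} K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. \emph{Mathematical Programming}, 90, 2001.
\bibitem{klow} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
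\bibitem{kdet} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{ks} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{JMLR}, 25, 2024.
\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 69, 1995.
\bibitem{lizhu} J. Li, L. Zhu and A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: primal-dual balancing and iteration complexity analysis. \emph{Mathematical Programming}, 2025.
\bibitem{linjin} T. Lin, C. Jin and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. \emph{JMLR}, 26, 2025.
\bibitem{linzheng} T. Lin, Z. Zheng and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. \emph{NeurIPS}, 2022.
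\bibitem{liu} Z. Liu, C. Chen, L. Luo and B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. \emph{ICML}, 2024.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. \emph{Matekon}, 1984.
\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
\bibitem{ostrovskii} D. M. Ostrovskii, A. Lowy and M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM Journal on Optimization}, 31, 2021.
\bibitem{shi} J. Shi and L. Luo. Nonsmooth nonconvex-concave minimax optimization: convergence criteria and algorithms. arXiv:2604.21371, 2026.
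\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{ws} B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem{zhanglin} J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\bibitem{zhangxiao} J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Proofs for Results in Sections~\ref{sec:eq} and~\ref{sec:probe}}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
If $\|z-c\|>\rho$, apply the hypothesis to $c+\rho(z-c)/\|z-c\|\in\Z$. This proves (a).

For (b), the projection inequality and (a) give
\[
\|c-c^+\|^2\le\eta\ip{g}{c-c^+}\le\eta\eps\max\{\rho,\|c-c^+\|\}.
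\]
Since $\rho\le\eta\eps$, we get $\|c-c^+\|\le\eta\eps$. The vector $\zeta=(c-c^+)/\eta-g$ lies in the normal cone of $\Z$ at $c^+$, so $G_\Z(c^+,-\zeta,\eta')=0$ for every $\eta'>0$. Hence $\|G_\Z(c^+,g,\eta')\|\le\|g+\zeta\|\le\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:implies}}
\begin{proof}
Let $y'\in\Y\cap\B(y,\delta)$. By Lebourg's mean value theorem \cite[Theorem 2.3.7]{clarke}, some $g'\in\partial^y_\delta f(x,y)$ satisfies
\[
\ip{g'}{y'-y}=f(x,y')-f(x,y)\le\delta\eps .
\]
The sets $\Y\cap\B(y,\delta)$ and $\partial^y_\delta f(x,y)$ are compact and convex. By the bilinear minimax theorem, a single $g'$ satisfies $\ip{g'}{y'-y}\le\delta\eps$ for all such $y'$. Apply Lemma~\ref{lem:proj}(b), with radius $\delta$, to $(\Y,y,-g')$ and to $(\X,x,g)$, where $g$ is given by condition (i). Both gradient mappings have norm at most $\eps$. Finally, $g$ and $g'$ lie in the coordinate projections of $\partial_\delta f(x,y)$.
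\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Let $\psi:\R\to\R$ be continuous with $\psi(0)=\delta/2$. On $[k\delta/4,(k+1)\delta/4]$, let its slope be $0$ for even $k$ and $2$ for odd $k$. Then $\delta/4\le\psi(x)-x\le\delta/2$. Set
\[
f(x,y)=\min\{x,\ \psi(x)-|y|\}-|y| .
\]
This function is $3$-Lipschitz and concave in $y$. We have $f\le x-|y|$, with equality when $|y|\le\delta/4$. Thus $\Phi(x)=f(x,0)=x$.

For $|y|>\delta/2$, we have $f=\psi(x)-2|y|$. Given $x$, choose $x'$ within $\delta/2$ of $x$ and in the interior of an interval where $\psi$ is constant. The points $(x',\pm3\delta/4)$ lie in $\B((x,0),\delta)$ and have gradients $(0,\mp2)$. Hence $0\in\partial_\delta f(x,0)$.

At a PGE, condition (ii) gives $|y|\le\delta\eps<\delta/4$. Then $\partial_\delta^xf(x,y)=\{1\}$, and condition (i) reads $\min\{x,\delta\}\le\delta\eps$. Therefore $x\le\delta\eps$.
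\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Let $m_k$ be the conditional mean of $g_k$ given everything up to and including the choice of $u_k$. It is an average of gradients of $h$ at points within distance $2\rho+\nu<\delta$ of $c$. Hence $m_k\in\partial_\delta h(c)$ and $\|m_k\|\le L$. With exact gradients, $g_k$ itself is one of these gradients, which proves the last assertion.

Integrating $\nabla h_\nu$ along $[u_k,u_k^+]$ gives $\alpha\ip{m_k}{u_k-z_k}=h_\nu(u_k)-h_\nu(u_k^+)$. Consequently,
\begin{equation}\label{eq:mean}
\ip{m_k}{c-z_k}\le\frac{h(u_k)-h(u_k^+)+2L\nu}\alpha+L\|u_k-c\|.
\end{equation}
For $z\in\Z\cap\B(c,\rho)$, the update satisfies
\[
\|z_{k+1}-z\|^2\le\|z_k-z\|^2-2\eta\ip{g_k}{z_k-z}+\eta^2\|g_k\|^2 .
\]
Summing over $k$ yields
\begin{equation}\label{eq:regret}
\frac1N\sum_k\ip{g_k}{z_k-z}\le\cE_1:=\frac{\rho^2}{2\eta N}+\frac\eta{2N}\sum_k\|g_k\|^2 .
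\end{equation}
Define also
\[
\cE_2=\Big|\frac1N\sum_k\ip{g_k-m_k}{c-z_k}\Big|,\qquad
\cE_3=\rho\,\Big\|\frac1N\sum_k(g_k-m_k)\Big\| .
\]
By convexity of $\partial_\delta h(c)$, we have $\rho\dist(\bar g,\partial_\delta h(c))\le\cE_3$. Now write
\[
\ip{g_k}{c-z}=\ip{g_k}{z_k-z}+\ip{g_k-m_k}{c-z_k}+\ip{m_k}{c-z_k},
\]
average over $k$, and maximize over $z$. By \eqref{eq:mean} and \eqref{eq:regret}, the claimed inequality holds with $\cE=\cE_1+\cE_2+\cE_3+2L\nu/\alpha$.

The choice of $\eta$ gives $\E[\cE_1]\le2L\rho/\sqrt N$. The vectors $g_k-m_k$ are martingale differences with second moments at most $4L^2$, and $\|c-z_k\|\le\rho$. So the same bound holds for $\E[\cE_2]$ and $\E[\cE_3]$. Therefore
\[
\E[\cE]\le\frac{6L\rho}{\sqrt N}+\frac{2L\nu}\alpha\le\frac{\rho\eps}{200}+\frac{\rho\eps}{200}.\qedhere
\]
\end{proof}

\section{Proofs for Results in Section~\ref{sec:qc}}

\subsection{Proof of Lemma~\ref{lem:valid}}
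\begin{proof}
By (V2), $t_i\le\delta$, so $y'=y-t_in_i$ lies in $\Y_\delta$. If $\|n_i\|=1$, then $\ip{n_i}{y'-y_i}=a_i(y)\le0$. If $n_i=0$, this inner product is zero. In both cases \eqref{eq:normal} gives $f(x_i,y')\le f(x_i,y_i)$. Hence $f(x_i,y)\le f(x_i,y_i)+Lt_i$, and (V1) gives $q_c(x_i,y)\le s$.

Let $y^*$ maximize $f(c,\cdot)$ over $\Y$. By (V3), some $i\in\cS$ covers $y^*$. Then
\[
s\ge q_c(x_i,y^*)\ge\Phi(c)-L\|x_i-c\|+\lambda\|x_i-c\|^2\ge\Phi(c)-\frac{L^2}{4\lambda}=\Phi(c)-\frac{Lr}4 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
By (V3), $m\le0$ on $\Y$. Hence $v\ge\theta$ and $0<\mu D_y^2\le v$. Suppose that some $y'\in\Y$ has $a_i(y')>\theta$ for all $i\in\cA$. We show that $y'-y$ is a feasible ascent direction in Line~\ref{l:y}.

Consider $i\in\cT$. Either $a_i(y)>0$, or $a_i(y)=0$. In the second case $i\in\cA$, so $a_i(y')>0$. Thus $y+\tau(y'-y)\in\Y(\cT)$ for all small $\tau>0$.

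Let $I=\{i\in\cS:a_i(y)=m(y)\}$. Since $m(y)\le0$, we have $I\subseteq\cA$. The directional derivative of $m$ at $y$ along $y'-y$ is therefore
\[
\min_{i\in I}\big(a_i(y')-a_i(y)\big)>\theta-m(y)\ge v .
\]
The directional derivative of $\frac\mu2\|\cdot-y_0\|^2$ is $\mu\ip{y-y_0}{y'-y}\le\mu D_y^2\le v$. So the objective in Line~\ref{l:y} strictly increases in this direction, contradicting the choice of $y$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
If $f(c,y)\le s-2\gamma$, the loop is skipped and $u=c$. Assume from now on that $f(c,y)>s-2\gamma$.

\emph{Location of the points.} Let $i\in\cA$ and $R_i=\|x_i-c\|$. By Lemma~\ref{lem:valid},
\[
s\ge q_c(x_i,y)\ge f(c,y)-LR_i+\lambda R_i^2 ,
\]
so $LR_i(R_i/r-1)<2\gamma\le2Lr$. This forces $R_i\le2r\le2\rho$, and the base rule is admissible. Each $u_k^+$ lies in $\X$ by convexity and satisfies $\|u_k^+-c\|\le2r+\alpha\rho\le3r$.

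\emph{Correctness of the output.} By Lemma~\ref{lem:probe}, a returned vector has $\Gamma(\bar g)=\gap(\bar g)\le\rho\eps$. This gives condition (i). By Lemma~\ref{lem:valid},
\[
\Phi(c)-f(c,y)<Lr/4+2\gamma\le3Lr\le\delta\eps ,
\]
which is condition (ii).

\emph{Number of probes.} Fix one probe and write $h=f(\cdot,y)$. Since $\bar c\in\conv\{x_i:i\in\cA\}$, the base rule gives
\[
\ip{u_k-c}{z_k-c}\le\ip{\bar c-c}{z_k-c}\le b\rho .
\]
Using $u_k^+-c=(1-\alpha)(u_k-c)+\alpha(z_k-c)$ and $\alpha\rho=b$, we obtain
\[
\|u_k^+-c\|^2-\|u_k-c\|^2\le2\alpha b\rho+\alpha^2\rho^2=3b^2 .
\]
Suppose that this probe does not end the loop. Then $q_c(u_k^+,y)>s-2\gamma$ for every $k$, while $q_c(u_k,y)\le s$. Hence
\[
h(u_k)-h(u_k^+)<2\gamma+3\lambda b^2=8\gamma .
\]
Lemma~\ref{lem:probe} and \eqref{eq:par} now give
\[
\rho\eps<\gap(\bar g)\le\frac{8\gamma}\alpha+2Lr+\cE=\frac{3\rho\eps}8+\cE .
\]
Thus $\cE>\rho\eps/2$. By Markov's inequality, this has probability at most $1/50$, conditionally on everything before the probe. The expected number of probes is therefore at most $50/49$. Each uses $N$ gradients and $N$ function values, and $N=\cO(\kappa^2)$.
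\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}
\begin{proof}
We use one observation twice. If $i=\cut(u,y)$ and $a_i(y')\ge0$, then $\|y'-y\|\ge\theta$.

\emph{Initialization.} Let $y$ and $y^+$ be consecutive projections in Line~\ref{l:init}. The feasible sets are convex and nested, so
\[
\|y^+-y_0\|^2\ge\|y-y_0\|^2+\|y^+-y\|^2\ge\|y-y_0\|^2+\theta^2 .
\]
Hence there are at most $1+D_y^2/\theta^2$ cuts. At the end $\Y(\cS)=\emptyset$, which gives (V3). Condition (V1) follows from the choice of $s$, and (V2) from $\theta\le\delta$.

\emph{Validity.} There are three updates to check.

In Line~\ref{l:empty}, the cuts in $\cT$ cover $\Y$, and they already satisfy (V2) and (V1) at level $s-\gamma$.

In Line~\ref{l:move}, we have $\bar c\in\X$. For $i\in\cA$, the projection inequality gives
\[
\lambda\|x_i-\bar c\|^2\le\lambda\|x_i-c\|^2-\lambda\|\bar c-c\|^2\le\lambda\|x_i-c\|^2-2\gamma .
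\]
Deepening the cut raises $Lt_i$ by $\gamma$. The left sides of (V1) and (V2) thus fall by at least $\gamma$. Lemma~\ref{lem:cover} gives (V3) for the deepened cuts.

In Line~\ref{l:add}, the new cut satisfies $q_c(u,y)+L\theta\le s-\gamma$. By Lemma~\ref{lem:test}, it also satisfies $\lambda\|u-c\|^2+L\theta\le9Lr+\gamma\le L\delta$.

\emph{Length of a phase.} Within a phase, $m$ is fixed and $\Y(\cT)$ shrinks, so $v$ is nondecreasing. On $\Y$ we have $0\ge m\ge-D_y-\delta\ge-2D_y$. Hence $\theta\le v\le\theta+2D_y$, and $\mu$ takes at most $1+\log_2(1+2D_y/\theta)$ values, each on a block of consecutive iterations.

Fix one block, and let $M$ be the optimal value in Line~\ref{l:y}. In this block $\mu D_y^2\le v<2\mu D_y^2$, so
\[
\theta-\tfrac52\mu D_y^2\le\theta-v-\tfrac12\mu D_y^2\le M\le\theta-v\le\theta-\mu D_y^2 .
\]
Let $y$ and $y^+$ be consecutive maximizers in the block. A cut at $y$ was added between them, so $\|y^+-y\|\ge\theta$. The point $y^+$ was feasible when $y$ was chosen, and the objective is $\mu$-strongly concave. Therefore $M$ falls by at least $\mu\theta^2/2$. Since $M$ stays in an interval of length $\frac32\mu D_y^2$, the block has at most $1+3D_y^2/\theta^2$ iterations.
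\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The initial level is at most $\Phi(x_0)+\gamma$. By Lemmas~\ref{lem:valid} and~\ref{lem:phase}, every level is at least $\inf_\X\Phi-Lr/4$. Each completed phase lowers the level by $\gamma$, so there are at most
\[
2+\frac{\Delta+Lr/4}\gamma=\cO\left(\frac{\kappa^2(\Delta+\delta\eps)}{\delta\eps}\right)
\]
phases. Since $\theta=\delta/(2^{15}\kappa^3)$, Lemma~\ref{lem:phase} bounds the number of iterations in a phase by
\[
\cO\left(\frac{\kappa^6D_y^2}{\delta^2}\log\frac{2\kappa D_y}\delta\right).
\]
This also bounds the cost of initialization. Both counts are deterministic. By Lemma~\ref{lem:test}, each iteration has conditional expected cost $\cO(\kappa^2)$. The product of the three factors is the stated bound. In particular, the algorithm terminates almost surely. It can terminate only in Line~\ref{l:ret}, where it returns a PGE.
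\end{proof}

\section{Proofs for Results in Section~\ref{sec:stoch}}

\subsection{Proof of Lemma~\ref{lem:particle}}
\begin{proof}
\emph{Spread of the cloud.} Each new particle is $(1-\alpha)u+\alpha z$, where $u$ is an old particle and $z\in\X\cap\B(c_t,\rho)$. By induction, each cloud lies in $\X$ and has diameter at most $2\rho$. All particles are thus within $2\rho$ of their mean, and the base rule is admissible.

Given the past and $z_k$, the base point $u_k$ has mean $c_t$. The cross term therefore vanishes in
\[
\E\|u_k^+-c_t\|^2=(1-\alpha)^2\E[V_t]+\alpha^2\E\|z_k-c_t\|^2 .
\]
The mean of a cloud minimizes the average squared distance to it, so $\E[V_{t+1}]\le(1-\alpha)\E[V_t]+\alpha^2\rho^2$. Since $V_1=0$, we get $\E[V_t]\le\alpha\rho^2$. Hence $L\,\E[\sqrt{V_t}]\le L\sqrt\alpha\rho=\rho\eps/16$.

\emph{The minimizing player.} Take expectations in Lemma~\ref{lem:probe}. The base points are uniform on the old cloud, and $x_{t+1,j}$ is uniform on the list of points $u_k^+$. This gives
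\begin{equation}\label{eq:xplayer}
\E[f(x_{t+1,j},y_{t,j})]\le\E[\bar f_t(y_{t,j})]-\alpha\E[\Gamma_{t,j}]+\alpha\rho\eps\Big(\frac1{16}+\frac1{100}\Big).
\end{equation}

\emph{The maximizing player.} Let $p_j$ be the conditional mean of $\hat p_j$. It is the gradient at $y_{t,j}$ of the $\nu$-smoothing of $f(x_{t+1,j},\cdot)$, which is concave on $\Y$. So for every $y\in\Y$,
\[
f(x_{t+1,j},y)-f(x_{t+1,j},y_{t,j})\le\ip{p_j}{y-y_{t,j}}+2L\nu .
\]
Decompose
\[
\sum_j\ip{p_j}{y-y_{t,j}}=\sum_j\ip{\hat p_j}{y-y_{t,j}}+\Big\langle\sum_j(p_j-\hat p_j),\,y-y_0\Big\rangle+\sum_j\ip{p_j-\hat p_j}{y_0-y_{t,j}} .
\]
As in \eqref{eq:regret}, the maximum of the first term over $y\in\Y$ has expectation at most $2LD_y\sqrt K$. The same bound holds for the second term, by orthogonality of martingale differences. The third term does not depend on $y$ and has mean zero. Hence
\begin{equation}\label{eq:yplayer}
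\E[P_{t+1}]-\frac1K\sum_j\E[f(x_{t+1,j},y_{t,j})]\le\frac{4LD_y}{\sqrt K}+2L\nu\le\frac{\alpha\rho\eps}{100}.
\end{equation}
Combine \eqref{eq:xplayer} and \eqref{eq:yplayer}, and use $\frac1{16}+\frac2{100}<\frac1{12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}
\begin{proof}
Lipschitz continuity gives $|\bar f_t(y)-f(c_t,y)|\le L\sqrt{V_t}$ for all $y\in\Y$, and hence $|P_t-\Phi(c_t)|\le L\sqrt{V_t}$. In particular, $P_1-\E[P_{T+1}]\le\Delta+\rho\eps/16$. Sum Lemma~\ref{lem:particle} over $t$. For the random output index $(t,j)$, we obtain
\[
\E\big[P_t-\bar f_t(y_{t,j})\big]+\alpha\E[\Gamma_{t,j}]\le\frac{\Delta+\rho\eps}T+\frac{\alpha\rho\eps}{12}\le\frac{\alpha\rho\eps}8 .
\]
Both terms on the left are nonnegative. Thus $\E[\Gamma_{t,j}]\le\rho\eps/8$, and
\[
\E\big[\Phi(c_t)-f(c_t,y_{t,j})\big]\le\frac{\alpha\rho\eps}8+2L\,\E[\sqrt{V_t}]\le\frac{\rho\eps}4=\frac{\delta\eps}{16}.
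\]
By Markov's inequality, $\Gamma_{t,j}\le\rho\eps$ and condition (ii) hold together with probability at least $1-\frac18-\frac1{16}>\frac45$.

The algorithm draws $TK(N+1)$ estimates. Here $T=\cO(\kappa^2(\Delta+\delta\eps)/(\delta\eps))$, $K=\cO(\kappa^6D_y^2/\delta^2)$ and $N=\cO(\kappa^2)$. Each estimate costs one first-order call, or at most $14(d_x+d_y)$ zeroth-order calls.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gssp}}
\begin{proof}
Put $\delta'=\delta/2$, $\eps'=\eps/2$ and $\rho'=\delta'/4$. Run the relevant algorithm with tolerances $(\delta',\eps'/8)$. With probability at least $4/5$, its output $(x,y)$ and $\bar g_x$ satisfy
\[
\Gamma(\bar g_x)\le\rho'\eps',\qquad \Phi(x)-f(x,y)\le\delta'\eps'/8=\rho'\eps'/2 .
\]
Next run Probe$(-f(x,\cdot),\Y,y,1)$ with tolerances $(\delta',\eps')$ and all base points equal to $y$. Call its output $\bar g_y$. Lemma~\ref{lem:probe} gives $\Gamma(\bar g_y)\le\rho'\eps'/2+\cE$, which is at most $\rho'\eps'$ with conditional probability at least $49/50$. Both steps succeed with probability above $3/4$. Return
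\[
x^+=\Pi_\X\big(x-(\rho'/\eps')\bar g_x\big),\qquad y^+=\Pi_\Y\big(y-(\rho'/\eps')\bar g_y\big).
\]
By Lemma~\ref{lem:proj}(b), each point moves by at most $\rho'$. Moreover, $G_\X(x^+,\bar g_x,\eta_x)$ and $G_\Y(y^+,\bar g_y,\eta_y)$ have norm at most $\eps'$ for all $\eta_x,\eta_y>0$.

The bounds on $\Gamma$ provide $g_x\in\partial^x_{\delta'}f(x,y)$ and $g_y\in\partial^y_{\delta'}f(x,y)$ with $\|g_x-\bar g_x\|\le\eps'$ and $\|g_y+\bar g_y\|\le\eps'$. Replacing $\bar g_x$ by $g_x$ and $\bar g_y$ by $-g_y$ leaves both gradient mappings with norm at most $\eps$. Finally, $\delta'+2\rho'\le\delta$, so $\partial_{\delta'}f(x,y)\subseteq\partial_\delta f(x^+,y^+)$. Thus $g_x$ and $g_y$ lie in the coordinate projections of $\partial_\delta f(x^+,y^+)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Write $d=d_y$, draw $w$ uniformly from the unit sphere, and let
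\[
f(y)=\max\{\ip wy-\tfrac12,\ 0\}+\zeta\ip wy .
\]
For (a), take $\zeta=0$. Then $f$ is a nondecreasing function of $\ip wy$, so it is quasiconcave. For (b), take $\zeta=e^{-d}$ and $F(y;\xi)=f(y)+\ip\xi y$ with $\xi\sim\mathcal N(0,I/d)$. Every Clarke subgradient of $f$ is then a positive multiple of $w$ and satisfies \eqref{eq:normal}. Also $\E[(2+\|\xi\|)^2]\le9$. In both cases the maximum of $f$ on $\Y$ is $\frac12+\zeta$, so condition (ii) requires $\ip wy>\frac12$.

Call $y$ a hit if $\ip wy\ge\frac12$. A fixed point of $\Y_\delta$ has norm at most $2$. By the spherical cap bound, it is a hit with probability at most $e^{-d/32}$. Consider an algorithm that makes at most $J$ calls, and hence produces at most $2J+1$ points including its output.

First run it on the reference function $0$ in case (a), or $\ip\xi y$ in case (b). Its points are then independent of $w$, so a hit occurs with probability at most $(2J+1)e^{-d/32}$. In case (b), replace the reference function by $\ip{\xi+\zeta w}y$. Each sample has Kullback--Leibler divergence $\zeta^2d/2$ from its unshifted version. By Pinsker's inequality, the law of the run changes by at most $\zeta\sqrt{dJ}/2$ in total variation. In both cases, the true oracle agrees with the final reference oracle until the first hit. The success probability is therefore at most
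\[
(2J+1)e^{-d/32}+\tfrac12e^{-d}\sqrt{dJ}.
\]
This reaches $1/2$ only if $J=\exp(\Omega(d))$.
\end{proof}

\end{document}
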